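\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{framed,float}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\floatstyle{plain}
\newfloat{algorithm}{ht}{lop}
\floatname{algorithm}{Algorithm}

\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\del}{\delta}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\hit}{\mathrm{hit}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\Earn}{\mathsf{Earn}}
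\newcommand{\Find}{\mathsf{Find}}
\newcommand{\Hold}{\mathsf{Hold}}

\title{Catching Ghosts: How Many Rounds It Takes\\ to Compete with Stateful Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A player with $n$ actions and bandit feedback wants to do as well as the best of $k$ given policies, each a finite state machine with $S$ states. Feige, Koren and Tennenholtz showed that regret sublinear in the number of rounds $T$ is possible, but their bound is vacuous until $\log T$ is of order $(kS)^2$.

We show that $kS^{1+o(1)}$ rounds suffice, and we locate the threshold for every $k$. For fixed $n$, the average regret falls below a small constant after $\min\{kS,\ n^{S}\log k\}$ rounds, up to replacing $S$ by $S^{1+o(1)}$, and not earlier. Thus a logarithmic dependence on the number of policies is attainable, but only at a price exponential in the number of states. For polynomially many states ($S\ge T^{c}$ and $kS\le T^{1-c}$) we prove that the minimax regret is $T/\sqrt{\log T}$, up to a factor of $\sqrt{\log\log T}$.

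The upper bounds rest on an \emph{earn-or-find lemma}. On every block of rounds, either one procedure has small regret, or a second procedure ends in the correct state of the policy with probability almost proportional to the length of the block.
\end{abstract}

\section{Introduction}

A player chooses one of $n$ actions in each of $T$ rounds, and sees only the reward of the action she chose. She is given $k$ policies and would like to earn nearly as much as the best of them. If the policies have no memory, she always knows what each of them recommends, and a small average regret is possible after $O(\min\{k,\ n\log k\})$ rounds \citep{auer2002,audibert2009}.

Now let each policy have $S$ internal states, updated according to the rewards that the policy receives. As soon as the player ignores a recommendation, she misses a reward that the policy would have seen, and she no longer knows its state. \citet{feige2017} discovered that learning is possible nonetheless. Their algorithm has regret
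\[
O\Big(\sqrt{kS}\cdot \frac{T\log\log T}{\log^{1/4}T}\Big),
\]
and they proved a lower bound of $\Omega(T/\log^{3/2}T)$. This leaves open how long the player has to wait. A guess of the right policy in the right state succeeds once in $kS$ attempts, yet the upper bound needs about $\exp((kS)^2)$ rounds to say anything. It also leaves open whether the $\log k$ dependence, which is what makes large policy classes learnable, survives the introduction of state. We answer both questions.

\subsection{The Stateful Policies Model}

We use the model of \citet{feige2017}. An oblivious adversary fixes reward functions $r_1,\dots,r_T:[n]\to[0,1]$. In round $t$ the player picks an action $X_t$, possibly at random, and observes only $r_t(X_t)$.

\begin{definition}[stateful policy]
A \emph{stateful policy} $\pi$ with $S$ states consists of an initial state $s_0\in[S]$, an action function $f:[S]\to[n]$ and a transition function $g:[S]\times[0,1]\to[S]$. Run on its own, it plays $x^\pi_t=f(s_{t-1})$ and moves to $s_t=g(s_{t-1},r_t(x^\pi_t))$.
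\end{definition}

The player knows a set $\Pi$ of at most $k$ such policies. Her regret is
\[
\max_{\pi\in\Pi}\sum_{t=1}^T r_t(x_t^\pi)-\E\sum_{t=1}^T r_t(X_t).
\]
Let $R_T=R_T(k,S,n)$ be the minimax regret for the hardest such set: the supremum over $\Pi$ of the infimum over players of the supremum over rewards. Throughout, $T,k,S,n\ge2$, and $\log$ is the natural logarithm.

\subsection{Main Results}

Our bounds on the average regret depend on $T$ and $k$ only through the \emph{effective horizon}
\begin{equation}\label{eq:H}
H=\max\Big\{16,\ \frac Tk,\ \log_n\frac{T}{\log k}\Big\}.
\end{equation}
Roughly, $H$ is the number of consecutive rounds that the player can afford to spend on a single test of a policy. (The $16$ only keeps $\log\log H\ge 1$.)

\begin{theorem}\label{thm:upper}
If $H\ge 2S$ then, with an absolute implied constant,
\[
R_T=O\bigg(T\cdot\frac{\sqrt{\log S\cdot\log\log H}}{\log (H/S)}\bigg).
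\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $S\ge2^{13}$. With implied constants that depend only on $n$:
\begin{enumerate}[(i)]
\item $R_T=\Omega(T\cdot\min\{1,S/H\})$;
\item if $H\ge S$ then $R_T=\Omega(T\log S/\log^{3/2}H)$.
\end{enumerate}
\end{theorem}

The regret is therefore linear as long as $H\le S$. For fixed $\eps$ and large $S$, it is at most $\eps T$ once $H\ge S\exp(C\eps^{-1}\sqrt{\log S\log\log S})$, where $C$ is an absolute constant. Solving \eqref{eq:H} for $T$ gives our main conclusion.

\begin{corollary}[the learning threshold]\label{cor:threshold}
Fix $n$ and a sufficiently small $\eps>0$. Let $T_\eps$ be the least integer such that $R_T\le\eps T$ for all $T\ge T_\eps$. Then, as $S\to\infty$ and uniformly in $k$,
\[
\min\{kS,\ n^{S}\log k\}\ \le\ T_\eps\ \le\ \min\{kS^{1+o(1)},\ n^{S^{1+o(1)}}\log k\}.
\]
\end{corollary}

The two theorems also give the following rates beyond the threshold.

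\begin{corollary}[rates]\label{cor:rates}
Fix $n$ and $0<c<1$, and let $T$ be large.
\begin{enumerate}[(i)]
\item If $S\ge T^c$ and $kS\le T^{1-c}$, then
\[
\Omega\Big(\frac{T}{\sqrt{\log T}}\Big)\le R_T\le O\Big(\frac{T\sqrt{\log\log T}}{\sqrt{\log T}}\Big).
\]
\item If $S\ge 2^{13}$ is fixed and $T\le k\le\exp(T^{1-c})$, then $H=\Theta(\log T)$, and hence $R_T=T/(\log\log T)^{\Theta(1)}$.
\end{enumerate}
\end{corollary}

\subsection{Discussion and Related Work}

To our knowledge, the bounds of \citet{feige2017} are the best published for this model. Corollary~\ref{cor:threshold} shortens their waiting time from exponential in $(kS)^2$ to nearly linear in $kS$. In other words, the player needs hardly more rounds than it takes to guess the correct state once, even though nothing tells her when she has guessed it. For fixed $k$ and $S$, Theorem~\ref{thm:upper} also improves their rate, to $O(T\sqrt{\log\log T}/\log T)$.

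At $S=1$ the expression $\min\{kS,n^S\log k\}$ is the classical bound for stateless policies. Its second term shows that EXP4 \citep{auer2002} has no stateful analogue that needs only $\mathrm{poly}(n,S,\log k)$ rounds. In the regime of Corollary~\ref{cor:rates}(ii), the average regret against stateless policies decays polynomially in $T$, while a constant number of states makes the decay doubly logarithmic.

A similar minimum appears in episodic reinforcement learning. With episodes of length $\tau$, one can evaluate policies one at a time, or all at once by importance sampling at a cost of $n^\tau$ \citep{kearns1999}. Combination locks show that this is essentially optimal \citep{krishnamurthy2016,jia2023}. We borrow both ideas to handle the dependence on $k$. However, our model has no episodes, and the policies are never reset. The main work is to show that artificial episodes of length $S^{1+o(1)}$ lose almost nothing.

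Our bounds are not tight everywhere. They leave the $o(1)$ in Corollary~\ref{cor:threshold} and the factor $\sqrt{\log\log T}$ in Corollary~\ref{cor:rates}(i). For $S=H^{o(1)}$ they differ by a further factor of $\sqrt{\log H/\log S}$. The lower bounds use the full freedom of the model, in that transitions depend on the low-order digits of rewards. The constants are large and have not been optimized.

\subsection{The Restart Game}

The upper bounds are first proved for one policy whose state is unknown.

\paragraph{The model.}
The \emph{restart game} has $H$ rounds and $N$ states. Before it starts, the adversary fixes an \emph{environment}: payoffs $y_t:[N]\to[0,1]$, transitions $\phi_t:[N]\to[N]$, and a state $z_1^*$. The \emph{reference path} is given by $z^*_{t+1}=\phi_t(z_t^*)$, and its payoffs are $y_t^*=y_t(z_t^*)$. The player has a token, whose position in round $t$ is $Z_t$. Before each round she chooses between
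\begin{itemize}
\item \textsf{stay}, which sets $Z_t=\phi_{t-1}(Z_{t-1})$, and
\item \textsf{restart}, which draws $Z_t$ uniformly from $[N]$ (compulsory in round $1$).
\end{itemize}
She observes only $y_t(Z_t)$. Her \emph{average regret} is $\frac1H\sum_t(y_t^*-\E\, y_t(Z_t))$. We write $V\le\frac14$ for the empirical variance of the sequence $y_1^*,\dots,y_H^*$.

\paragraph{Remark.}
This game is close to the hidden bandit problem of \citet{feige2017}. There, the payoffs off the reference path may adapt to the player's whole history. Here they are fixed in advance, as they are for an actual stateful policy. Our proof depends on this difference.

\paragraph{Results.}
We prove two bounds for this game. The second is derived from the first.

\begin{theorem}\label{thm:restart}
Let $H\ge16$ and $H>N$, and suppose that
\[
\alpha=\frac{140\sqrt{\log H\cdot\log\log H}}{\log(H/N)}\le1 .
\]
There is an explicit algorithm whose average regret in every environment is at most
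\[
\alpha\sqrt{V+e^{-1/\alpha^2}}+\frac{7}{\log H}.
\]
\end{theorem}

\begin{theorem}\label{thm:few}
Let $H\ge16$ and $2\le N\le H/2$. There is a strategy whose average regret in every environment is $O\big(\sqrt{\log N\cdot\log\log H}\,/\log(H/N)\big)$.
\end{theorem}

\subsection{Our Techniques and Additional Related Work}

The algorithm of \citet{feige2017} picks a range of time scales over which the reference payoffs barely change, and searches for the reference within that range. The range must be wide enough for many guesses, so when $H=N^{1+o(1)}$ no suitable range need exist. The player then meets the reference only $N^{o(1)}$ times in the entire game. She has to hold on to it through all scales, including those at which its payoffs fluctuate, while quickly abandoning bad paths.

We build two mutually recursive procedures on a tree of blocks. $\Earn$ tries to collect payoff, and $\Find$ tries to end the block on the reference path. Both use the same test: take a path produced by $\Find$ one level down, and keep it while its running average is above a threshold. Where such tests last long, $\Earn$ collects the threshold. Where they end quickly, many tests are made, and each is another chance for $\Find$. The resulting \emph{earn-or-find lemma} (Lemma~\ref{lem:main}) says that either $\Earn$ has small regret on a block $I$, or $\Find$ succeeds with probability nearly $|I|/N$. On a block somewhat longer than $N$, the second alternative is impossible.

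Fluctuations of the reference harm both procedures, and we charge the harm to its variance. That all scales share one variance budget is the idea behind the local repetition lemma of \citet{feige2017}, and behind the prediction results of \citet{drucker2013} and \citet{qiao2019}. Running-average tests are classical in stochastic bandits with infinitely many arms \citep{berry1997}. Stacks of learners working at different time scales appear in memory-bounded online learning \citep{peng2023}.

Theorem~\ref{thm:few} follows by a tensor power argument. Theorem~\ref{thm:restart} is no worse, up to a constant, for $\sqrt H$ states than for two. A player with few states can therefore play many independent copies of her game at once, and averaging the copies reduces $V$. This step uses the minimax theorem, so the strategy it gives is not efficient.

Theorem~\ref{thm:lower}(ii) uses the multi-scale random walk of \citet{dekel2014} with Laplace steps, following \citet{feige2017}, who also used rewards to carry signals for the policies. To hide many paths behind two actions we use secret sharing, as in the standard reduction from $1$-out-of-$N$ to $1$-out-of-$2$ oblivious transfer \citep{naor1999}.

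\subsection{Extensions of Our Upper Bound}

\paragraph{Time-dependent and randomized policies.}
Payoffs and transitions in the restart game may depend on the round, so Theorem~\ref{thm:upper} holds for time-dependent policies. As \citet{feige2017} observe, randomized policies can then be handled by drawing their coins in advance.

\paragraph{Memory.}
The algorithm of Theorem~\ref{thm:restart} stores $O(\log^3H)$ numbers. It uses a policy only as a black box that can be run or restarted.

\section{Proofs}

\subsection{An Averaging Lemma}

We start with the inequality that drives the induction. Angle brackets denote the uniform average over a finite set of indices $J$. In the application, the indices are the sub-blocks of a block, $x_J$ is the deviation of a sub-block's mean, and $w_J$ is essentially the standard deviation inside it.

\begin{lemma}\label{lem:avg}
Let $\alpha,w>0$ and $\rho=\min\{1,\alpha^2\}/48$. Let $x_J\in\mathbb R$, $w_J\ge0$, $u_J\in[0,1]$ and $s_J\in\{0,1\}$ satisfy
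\[
w^2=\avg{x_J^2}+\avg{w_J^2}\qquad\text{and}\qquad \avg{1-s_J}\le\frac{16\avg{x_J^2}}{\alpha^2w^2}.
\]
Define the nonnegative weights $a_J=u_Js_J$, $c_J=2\rho(1-u_J)$ and $b_J=1-a_J-c_J$. Then
\[
\avg{a_J\,\alpha w_J+b_J\,(1+\rho)\alpha w_J+c_J\Big(x_J+\frac{\alpha w}4\Big)}\le\alpha w .
\]
\end{lemma}

\begin{proof}
Since $b_J\le(1-s_J)+(1-u_J)$, the quantity being averaged is at most
\[
\alpha w_J+\rho\alpha(1-s_J)w_J+\rho(1-u_J)\Big(2x_J+\frac{\alpha w}{2}-\alpha w_J\Big).
\]
Put $e_J=w_J-w$. The inequality $z-\beta/4\le z^2/\beta$, valid for $\beta>0$, gives
\begin{align*}
(1-s_J)w_J&\le\frac54(1-s_J)w+\frac{e_J^2}{w},\\
2x_J+\frac{\alpha w}{2}-\alpha w_J&=\Big(2x_J-\frac{\alpha w}4\Big)+\alpha\Big(-e_J-\frac w4\Big)\le\frac{4x_J^2}{\alpha w}+\frac{\alpha e_J^2}{w}.
\end{align*}
The last bound is nonnegative, so the factor $1-u_J$ can be dropped. Hence the average is at most
\[
\alpha\avg{w_J}+\frac{24\rho}{\alpha w}\avg{x_J^2}+\frac{2\rho\alpha}{w}\avg{e_J^2}
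\ \le\ \alpha\avg{w_J}+\frac{\alpha}{2w}\Big(\avg{x_J^2}+\avg{e_J^2}\Big).
\]
Finally, $\avg{x_J^2}+\avg{e_J^2}=2w^2-2w\avg{w_J}$, so the right-hand side equals $\alpha w$.
\end{proof}

\subsection{Upper Bound for the Restart Game}

Fix integers $M\ge40$ and $D\ge1$, and set
\[
\del=1/M,\qquad d=M^6D,\qquad \Theta=\{0,\del,2\del,\dots,1-\del\}.
\]
A \emph{block of level $\ell$} is an interval of $d^\ell$ rounds. A block of level $\ell+1$ splits into $d$ blocks of level $\ell$, its \emph{children}. We group them into $M^4$ \emph{segments}, each of $M^2D$ consecutive children.

Algorithm~\ref{alg:main} defines procedures $\Earn_\ell$ and $\Find_\ell$, which play a block of level $\ell$, and a procedure $\Hold_\ell(\theta)$, which plays a segment made of such blocks. It uses EXP3, whose expected regret over $P$ rounds, with $A$ arms and oblivious rewards in $[0,1]$, is at most $3\sqrt{PA\log A}$ \citep[Corollary~3.2]{auer2002}.

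\begin{algorithm}
\begin{framed}
\noindent $\Earn_0$ and $\Find_0$: \textsf{restart} and play one round.

\medskip\noindent $\Hold_\ell(\theta)$: begin with no open trial. For each block of the segment, in order:
\begin{itemize}[nosep]
\item If no trial is open, then with probability $1-\del$ run $\Earn_\ell$. Otherwise run $\Find_\ell$, and open a trial when it ends.
\item If a trial is open, \textsf{stay} throughout the block. Then close the trial if the average payoff since it opened is below $\theta$.
\end{itemize}

\medskip\noindent $\Earn_{\ell+1}$: run a fresh copy of EXP3, with one decision per segment and the average payoff of the segment as feedback. Its $M+1$ arms are:
\begin{itemize}[nosep]
\item run $\Earn_\ell$ on every block of the segment;
\item run $\Hold_\ell(\theta)$, for each $\theta\in\Theta$.
\end{itemize}

\medskip\noindent $\Find_{\ell+1}$: do one of the following, each with probability $\frac12$:
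\begin{itemize}[nosep]
\item run $\Find_\ell$ on a uniformly random child;
\item run $\Hold_\ell(\theta)$ on a uniformly random segment, with $\theta$ uniform in $\Theta$.
\end{itemize}
Before the chosen child or segment, always \textsf{restart}. After it, always \textsf{stay}.
\end{framed}
\caption{The recursive procedures for the restart game.}\label{alg:main}
\end{algorithm}

Fix an environment. Every procedure begins with a restart, uses fresh coins, and ignores earlier observations. Its outcome on a given block or segment is therefore independent of the past, and has the same distribution whichever procedure called it. For a block $I$ of level $\ell$, define:
\begin{itemize}
\item $\mu(I)$ and $V(I)$, the mean and the empirical variance of $(y_t^*)_{t\in I}$;
\item $\reg(I)$, which is $\mu(I)$ minus the expected average payoff of $\Earn_\ell$ on $I$;
\item $\hit(I)$, the probability that $\Find_\ell$ is on the reference path in the last round of $I$.
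\end{itemize}
Always $\reg(I)\le1$, and at level $0$ we have $\hit(I)=1/N$.

Now let $I$ have level $\ell+1$, let $\avg{\cdot}$ denote the average over its children $J$, and fix $\theta\in\Theta$. Let $u_J$ be the probability that $\Hold_\ell(\theta)$, run on the segment containing $J$, has no open trial when $J$ begins. Call $J$ \emph{safe} if the reference has mean at least $\theta$ on every run of consecutive children that starts immediately after $J$ and lies in the same segment. Let $s_J$ be the indicator that $J$ is safe.

\begin{lemma}\label{lem:step}
For every $\theta\in\Theta$,
\begin{align}
\reg(I)&\le\avg{\reg(J)}+\del,\label{eq:r1}\\
\reg(I)&\le\avg{u_J\,\reg(J)+(1-u_J)(\mu(J)-\theta)}+3\del,\label{eq:r2}\\
\hit(I)&\ge\tfrac12\avg{\hit(J)},\label{eq:h1}\\
\hit(I)&\ge\tfrac D2\avg{u_Js_J\,\hit(J)}.\label{eq:h2}
\end{align}
\end{lemma}

\begin{proof}
Draw the outcome of every arm on every segment in advance. Then EXP3 faces oblivious rewards, and its regret per segment is at most $3\sqrt{(M+1)\log(M+1)}/M^2\le\del$. Comparing with the first arm gives \eqref{eq:r1}.

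For \eqref{eq:r2} we compare with $\Hold_\ell(\theta)$, adding up the average payoffs of the children. A trial that spans $i\ge1$ children was not closed after $i-1$ of them, so it collects at least $(i-1)\theta\ge i\theta-1$. The expected number of trials is at most $\del d$. Outside trials, $\Earn_\ell$ is run on $J$ with probability $(1-\del)u_J$. So the expected average payoff of this arm over $I$ is at least
\[
\avg{u_J(\mu(J)-\reg(J))+(1-u_J)\theta}-2\del .
\]
Subtracting from $\mu(I)=\avg{\mu(J)}$ and adding the regret of EXP3 gives \eqref{eq:r2}.

A token on the reference path remains there under \textsf{stay}. Thus the first branch of $\Find_{\ell+1}$ gives \eqref{eq:h1}.

In the second branch, a given segment and the given $\theta$ are selected with overall probability $1/(2M^5)$. For a safe child $J$ in this segment, consider the event that $\Hold_\ell(\theta)$ runs $\Find_\ell$ on $J$ and that this call ends on the reference path. Its probability is $\del u_J\hit(J)$. Since $J$ is safe, the trial that follows is never closed. So these events are disjoint for different safe children, and each leaves the token on the reference path to the end of $I$. Summing gives $\hit(I)\ge\frac1{2M^6}\sum_Ju_Js_J\hit(J)$, which is \eqref{eq:h2}.
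\end{proof}

The next lemma is a form of the Hardy--Littlewood maximal inequality.

\begin{lemma}\label{lem:safe}
Let $x_J=\mu(J)-\mu(I)$ and $\eta>0$. If $\theta\le\max\{0,\mu(I)-\eta\}$, then $\avg{1-s_J}\le\avg{x_J^2}/\eta^2$.
\end{lemma}

\begin{proof}
If $\theta=0$ then every child is safe, so assume $\theta\le\mu(I)-\eta$. Number the children in order. If child $i$ is unsafe, then on some run $i+1,\dots,i'$ the average of $x$ is below $-\eta$, and hence the average of $x^2$ exceeds $\eta^2$. Take such a run for the first unsafe child, discard the children $i,\dots,i'-1$, and repeat with the first unsafe child that remains. The chosen runs are disjoint, and their total length is at least the number of unsafe children. That length is at most $\sum_Jx_J^2/\eta^2$.
\end{proof}

We can now state the central lemma. Fix $0<v\le1$ and write $w(I)=\sqrt{V(I)+v}$. Let $\alpha_0>\alpha_1>\dots>\alpha_K>0$ satisfy
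\begin{equation}\label{eq:alphas}
\alpha_0\ge v^{-1/2},\qquad \alpha_{j-1}=\Big(1+\frac{\min\{1,\alpha_j^2\}}{48}\Big)\alpha_j ,
\end{equation}
and define
\[
\lambda_{\ell,j}=\frac1N\Big(\frac\del2\Big)^{\ell}D^{\ell-j}.
\]
When $D$ is a large power of $M$, the value $N\lambda_{\ell,0}$ is close, on a logarithmic scale, to the length of the block. Each increase of $j$ gives up the gain of one level in exchange for a smaller regret.

\begin{lemma}[Earn-or-find lemma]\label{lem:main}
For every block $I$ of level $\ell$ and every $0\le j\le K$,
\[
\reg(I)\le\alpha_j\,w(I)+6\ell\del\qquad\text{or}\qquad \hit(I)\ge\lambda_{\ell,j}.
\]
\end{lemma}

\begin{proof}
If $j=0$ the first alternative holds, since $\alpha_0w(I)\ge1$. If $\ell=0$ the second holds. We proceed by induction on the level. Let $I$ have level $\ell+1$, let $j\ge1$, and suppose that $\hit(I)<\lambda_{\ell+1,j}$.

Write $\alpha=\alpha_j$, $w=w(I)$, $w_J=w(J)$ and $x_J=\mu(J)-\mu(I)$. Let $\theta$ be the largest element of $\Theta$ not exceeding $\max\{0,\mu(I)-\alpha w/4\}$, and define $u_J$ and $s_J$ for this $\theta$. The law of total variance gives $w^2=\avg{x_J^2}+\avg{w_J^2}$. Lemma~\ref{lem:safe} with $\eta=\alpha w/4$ gives the other hypothesis of Lemma~\ref{lem:avg}. Let $\rho,a_J,b_J,c_J$ be as in that lemma, so that $\alpha_{j-1}=(1+\rho)\alpha$.

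Add $1-2\rho$ times \eqref{eq:r1} to $2\rho$ times \eqref{eq:r2}. Since $\mu(J)-\theta\le x_J+\alpha w/4+\del$, we get
\begin{equation}\label{eq:mix}
\reg(I)\le\avg{a_J\,\reg(J)+b_J\,\reg(J)+c_J\Big(x_J+\frac{\alpha w}4\Big)}+4\del .
\end{equation}
The induction hypothesis, together with $\reg(J)\le1$, shows that for every $i$,
\[
\reg(J)\le\alpha_iw_J+6\ell\del+\frac{\hit(J)}{\lambda_{\ell,i}} .
\]
Use this with $i=j$ in the first term of \eqref{eq:mix}, and with $i=j-1$ in the second. Lemma~\ref{lem:avg} then gives
\[
\reg(I)\le\alpha w+6\ell\del+4\del+\frac{\avg{u_Js_J\,\hit(J)}}{\lambda_{\ell,j}}+\frac{\avg{\hit(J)}}{\lambda_{\ell,j-1}} .
\]
We assumed that $\hit(I)<\lambda_{\ell+1,j}=\frac{\del D}2\lambda_{\ell,j}=\frac\del2\lambda_{\ell,j-1}$. By \eqref{eq:h2} and \eqref{eq:h1}, each of the two fractions is less than $\del$. Hence $\reg(I)\le\alpha w+6(\ell+1)\del$.
\end{proof}

It remains to choose the parameters so that the second alternative is impossible at the top level.

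\begin{proof}[Proof of Theorem~\ref{thm:restart}]
Let $L=\log H$ and $\Lambda=\log(H/N)$. We have $\log L\ge1$, and the assumption $\alpha\le1$ gives $L\ge\Lambda\ge140\sqrt{L\log L}$. In particular $L\ge140^2$. Set
\[
M=\ceil{L^2},\qquad h=\Big\lfloor\frac{\Lambda}{20\log M}\Big\rfloor .
\]
As $\log M\le3\log L$, we have $h\ge1$, and so $h\ge\Lambda/(120\log L)$. Let $d$ be the largest power of $M$ with $d^h\le H/M$. Since $M^{7h}\le H$, the number $D=d/M^6$ is a positive integer. By maximality, $d^h>HM^{-2h}$. The algorithm runs $\Earn_h$ on consecutive blocks of level $h$, and plays arbitrarily in the fewer than $H/M$ rounds left over.

Take $v=e^{-1/\alpha^2}$. Starting from $\alpha$, iterate the map $\beta\mapsto\beta(1+\min\{1,\beta^2\}/48)$ until the value is at least $v^{-1/2}$, and let $K$ be the number of steps. Read backwards, this is a sequence as in \eqref{eq:alphas} with $\alpha_K=\alpha$. While $\beta\le1$, each step decreases $\beta^{-2}$ by at least $1/(48+\beta^2)\ge1/49$. Afterwards, each step multiplies $\beta$ by $49/48\ge e^{1/49}$. Therefore
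\[
K\le\Big\lceil\frac{49}{\alpha^2}\Big\rceil+\Big\lceil\frac{49}{2\alpha^2}\Big\rceil\le\frac{76}{\alpha^2}\le\frac{\Lambda^2}{240L\log L}\le\frac{h\Lambda}{2L}.
\]
Using $\del D/2\ge d/M^8$ and $D\le d\le e^{L/h}$, we obtain
\[
\lambda_{h,K}\ \ge\ \frac{d^h}{N}\,M^{-8h}e^{-KL/h}\ >\ e^{\Lambda}M^{-10h}e^{-\Lambda/2}\ \ge\ 1 .
\]
Since $\hit(I)$ is a probability, Lemma~\ref{lem:main} shows that every block $I$ of level $h$ has
\[
\reg(I)\le\alpha\sqrt{V(I)+v}+6h\del\le\alpha\sqrt{V(I)+v}+6/L .
\]
The blocks played satisfy $\sum_I|I|\,V(I)\le HV$. The Cauchy--Schwarz inequality now gives the theorem, with the leftover rounds contributing at most $1/L$.
\end{proof}

\subsection{A Sharper Bound for Few States}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
Let $L=\log H$. The average regret never exceeds $1$, so we may assume that $H$ is large. If $N>H^{1/4}$ then $L<4\log N$, and the claim follows from Theorem~\ref{thm:restart} (or is trivial, if $\alpha>1$). So assume that $N\le H^{1/4}$, and let $m=\floor{L/(2\log N)}$. Then $N^m\le\sqrt H$ and $L/(4\log N)\le m\le L$.

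The player may round all payoffs down to multiples of $1/H$, which costs at most $1/H$ in average regret. There are then finitely many environments and finitely many deterministic strategies. By the minimax theorem, it suffices to give a good strategy against each known distribution $\mathcal D$ over environments.

Let $\bar y_t=\E_{\mathcal D}\,y_t^*$. Draw $m$ independent environments from $\mathcal D$, with payoffs $y^1,\dots,y^m$. Form their product on the state space $[N]^m$, with coordinatewise transitions and reference path, and with payoffs
\[
\tilde y_t(z_1,\dots,z_m)=\frac12\Big(1+\frac1m\sum_{i=1}^my^i_t(z_i)-\bar y_t\Big)\in[0,1].
\]
Each reference payoff $\tilde y_t^*$ has mean $\frac12$ and variance at most $1/(16m)$. So the empirical variance $\tilde V$ of these payoffs satisfies
\[
\E\,\tilde V\le\frac1H\sum_t\E\big(\tilde y_t^*-\tfrac12\big)^2\le\frac1{16m}.
\]
Run the algorithm of Theorem~\ref{thm:restart} on the product. Here $\alpha\le280\sqrt{(\log L)/L}$, so for large $H$ we have $\alpha\le 1$ and $e^{-1/\alpha^2}\le1/L\le1/m$. By Jensen's inequality, the expected average regret is at most
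\[
\eps=\alpha\sqrt{2/m}+7/L=O\big(\sqrt{\log N\cdot\log L}\,/L\big).
\]
The regret in the product is half the mean of the regrets in its coordinates. Hence some coordinate $i$ has expected average regret at most $2\eps$.

Facing one environment drawn from $\mathcal D$, the player treats it as coordinate $i$. She samples the other $m-1$ environments herself and simulates their tokens. When the algorithm restarts, she restarts all coordinates. She can compute the payoff $\tilde y_t$ that the algorithm should see, so this reproduces its run on the product. Her expected average regret is at most $2\eps$.
\end{proof}

\subsection{Upper Bound for Stateful Policies}

We use two more standard results, both for $P$ rounds of oblivious rewards. With $k$ arms, bandit feedback and rewards in $[0,1]$, the INF algorithm has expected regret $O(\sqrt{Pk})$ \citep{audibert2009}. With $k$ experts, full feedback and rewards in $[0,B]$, exponential weights has regret at most $B\sqrt{(P/2)\log k}$ \citep[Theorem~2.2]{cesa2006}.

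\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $L=\log H$ and $\eps=\sqrt{\log S\cdot\log L}/\log(H/S)$, and note that $1/L=O(\eps)$. We may assume that $\eps$ is smaller than a suitable absolute constant. Then $H$ is large, so it equals one of the last two terms in \eqref{eq:H}, and $H\le T$. Also $\log(H/S)\ge6\log L$: the left side is at least $L/2$ if $S\le\sqrt H$, and at least $\sqrt{\log S}\ge\sqrt{L/2}$ otherwise.

Divide time into $P=\floor{T/\tau}$ periods of length $\tau=\floor{H/L^2}$. The leftover rounds cost at most $T/L^2$. Note that $\log(\tau/S)\ge\frac12\log(H/S)$.

In each period, a policy $\pi=(s_0,f,g)$ defines a restart game on $S$ states, with
\[
y_t(z)=r_t(f(z)),\qquad\phi_t(z)=g(z,y_t(z)).
\]
Its reference path is the true trajectory of $\pi$. The player can implement \textsf{stay} and \textsf{restart} using bandit feedback. Let $A^\pi$ be the strategy of Theorem~\ref{thm:few} for this game. In every period, the expected average reward of $A^\pi$ is at least that of $\pi$ minus $O(\eps)$.

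Draw the coins and restart positions of every $A^\pi$ for every period in advance. Let $v_i(\pi)\in[0,1]$ be the resulting average reward of $A^\pi$ in period $i$. These numbers do not depend on what the player does. It remains to compete with $\max_\pi\sum_iv_i(\pi)$ with regret $O(P/L)$.

\paragraph{Case 1: $H=T/k$.} Run INF with one arm for each $A^\pi$. Since $P\ge\floor{kL^2}$, its regret is $O(\sqrt{Pk})=O(P/L)$.

\paragraph{Case 2: $H=\log_n(T/\log k)$.} In each period, with probability $1/L$, explore by playing a uniformly random string of $\tau$ actions. For every $\pi$, the player can simulate $A^\pi$ for as long as its actions agree with this string. Let $B=Ln^\tau$. Set $\hat v_i(\pi)=Bv_i(\pi)$ if period $i$ explores and $A^\pi$ agrees with the whole string, and $\hat v_i(\pi)=0$ otherwise. These estimates are known to the player, unbiased, independent across periods, and lie in $[0,B]$.

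In the other periods, play $A^\pi$ with $\pi$ drawn by exponential weights applied to the past estimates. Since $P\ge T/(2H)$ and $(\log k)/T=n^{-H}$, the expected regret per period is at most
\[
\frac1L+B\sqrt{\frac{\log k}{2P}}\le\frac1L+L\sqrt H\,n^{\tau-H/2}=O\Big(\frac1L\Big).\qedhere
\]
\end{proof}

\subsection{Lower Bounds for a Single Machine}

It suffices to prove Theorem~\ref{thm:lower} for two actions, called $0$ and $1$. Additional actions can be made copies of action $0$, and replacing $n$ by $2$ in \eqref{eq:H} increases $H$ by a factor of at most $\log_2n$. Our rewards will be random, so we may assume that the player is deterministic.

We let each reward consist of a \emph{payoff} in $\{0,1\}$ and a \emph{message} from a finite set. Such pairs can be encoded by distinct numbers in $[0,1]$ that are arbitrarily close to their payoffs, so only the payoffs matter for the regret.

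A \emph{machine} is a policy with at most $S'=\floor{S/2}$ states whose action and transition functions may depend on the round. We include the round number in every message. A machine can then be implemented by a stateful policy with $S$ states, which stores the machine's state and its next action.

\begin{definition}[hard episode]
A \emph{$\gamma$-hard episode of length $\tau$} is a machine, together with a joint distribution of a start state and rewards for $\tau$ rounds, such that:
\begin{enumerate}[(i)]
\item run from the start state, the machine plays an action of maximum payoff in every round;
\item every player who is not told the start state has expected regret at least $\gamma\tau$ against this run.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:short}
For $S\ge 4$ and every $\tau$ there is an $\Omega(\min\{1,S/\tau\})$-hard episode of length $\tau$.
\end{lemma}

\begin{proof}
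Let $m=\floor{\log_2S'}$. In state $z\in\{0,1\}^m$ the machine plays $z_1$, receives a message $\sigma\in\{0,1\}^m$, and moves to $(z_2,\dots,z_m,0)\oplus\sigma$. The start state and the messages of both actions in all rounds are independent and uniform. The machine's action pays $1$ and the other action pays $0$. Call a round a success if the player receives $1$, and a failure otherwise.

At the start, the machine's state is uniform given the player's view. The same is true after each failure, because she has missed the message that the machine received. After $i<m$ further successes, the first $m-i$ bits of the state are still uniform, by induction on $i$. So unless the previous $m$ rounds were all successes, a round fails with conditional probability $\frac12$.

In particular, the start or a given failure is followed by $m$ successes with probability at most $2^{-m}$. By a union bound, for $t\le2^{m-1}$ the probability of $m$ consecutive successes before round $t$ is at most $\frac12$. So each of the first $\min\{\tau,2^{m-1}\}$ rounds fails with probability at least $\frac14$.
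\end{proof}

In a longer episode the player will sometimes guess the state. The next construction prevents her from noticing.

\begin{lemma}\label{lem:long}
For $\tau\ge S\ge2^{13}$ there is an $\Omega(\log S/\log^{3/2}\tau)$-hard episode of length $\tau$.
\end{lemma}

\begin{proof}
Let $m=\floor{\frac12\log_2S'}-1\ge5$. Divide the episode into $F=\floor{\tau/(m+1)}$ \emph{frames} of $m+1$ rounds. Leftover rounds pay nothing.

\paragraph{Labels and messages.}
Frame $j$ has a \emph{true label} $z_j^*=(x_j^*,e_j)$ and a \emph{decoy label} $z_j'=(x_j',1-e_j)$. All the $x_j^*,x_j'\in\{0,1\}^m$ and $e_j\in\{0,1\}$, for $j\le F+1$, are independent and uniform. For $z\in\{0,1\}^{m+1}$, let $\nxt_j(z)$ be $z^*_{j+1}$ if $z=z_j^*$, and $z'_{j+1}$ otherwise.

Independently for each $j$ and $z$, draw shares $\sigma^z_1,\dots,\sigma^z_{m+1}\in\{0,1\}^{m+1}$, uniformly subject to their XOR being $\nxt_j(z)$. In round $i$ of the frame, the message of action $a$ lists $\sigma_i^z$ for all $z$ with $z_i=a$.

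The machine stores a label $z$, initially $z_1^*$, and an accumulator. It plays the bits of $z$, XORs the shares of $z$, and takes the result as its next label. It has $4^{m+1}\le S'$ states, and it plays $z_j^*$ in frame $j$.

A player who plays the string $a_j$ in frame $j$ misses a share of every other string. Her messages are therefore independent uniform noise, except that the last one completes the value $\nxt_j(a_j)$. We say that she \emph{receives} this label for frame $j+1$. For frame $1$ we give her $z_1'$.

\paragraph{Payoffs.}
Set
\[
B=\floor{\log_2\tau}+1,\qquad b=\frac1{34\sqrt B},\qquad\Delta=\frac{mb}{8B}\le\frac1{12}.
\]
Let $\pa(j)$ be $j$ with its lowest binary $1$ cleared. Let $W_0=0$ and $W_j=W_{\pa(j)}+\xi_j$, where the $\xi_j$ are independent with density $e^{-|\xi|/b}/(2b)$. Each $W_j$ is a sum of at most $B$ steps, and for each $s$ at most $B$ indices $j\le F$ satisfy $\pa(j)\le s<j$ \citep[Lemma~2]{dekel2014}. By Chebyshev's inequality,
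\begin{equation}\label{eq:cheb}
\Pr\big(|W_j|>\tfrac1{12}\big)\le288\,b^2B\le\tfrac14 .
\end{equation}

Let $\psi(x)$ be $\frac12+x$ clipped to $[\frac13,\frac23]$, and put $p_j=\psi(W_j)$ and $p_j^+=\psi(W_j+\Delta)$. In round $i\le m$ of frame $j$, draw a fresh uniform $U\in[0,1]$. The action $x^*_{j,i}$ pays $1$ if $U\le p_j^+$, and the other action pays $1$ if $U\le2p_j-p_j^+$. Round $m+1$ pays nothing. The machine always gets the maximum payoff, and an action that agrees with it with probability $\frac12$ pays $1$ with probability $p_j$.

\paragraph{The player is usually off track.}
Say that the player is \emph{on track} in frame $j$ if she received $z_j^*$, and \emph{off track} if she received $z'_j$. Say that she \emph{obeys} in a frame if she plays the label she received. An obedient player who is on track stays on track, and one who is off track stays off track. When she is off track in frame $j$, the string $x_j^*$ is uniform given $W$ and her view at the start of the frame. We claim that
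\begin{equation}\label{eq:track}
\Pr(\text{on track in frame }j)\le\tfrac14 .
\end{equation}

For $s<j$, consider the event that she is off track and disobeys in frame $s$, and then obeys in frames $s+1,\dots,j-1$. Split it into $A_s$, where $a_s=z_s^*$, and $C_s$, where $a_s\ne z_s^*$. If she is on track in frame $j$ then some $A_s$ occurs. The events $C_s$ are disjoint, since $s$ is her last disobedience. So it suffices to show that $\Pr(A_s)\le\frac14\Pr(C_s)$.

Condition on her being off track in frame $s$, on $W_1,\dots,W_s$, and on her view through round $m$ of that frame. This determines $a_s$, and we may assume that it is a disobedience. The bits of $x_s^*$ are conditionally independent. A bit agrees with her action with probability $p_s^+/(2p_s)\le\frac12(1+3\Delta)\le\frac58$ if the round paid $1$, and with probability at most $\frac12$ otherwise. So the conditional probability $q$ that $a_s=z_s^*$ is at most $(5/8)^m$.

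The later steps, labels and coins are independent of this conditioning and of $z_s^*$. As long as she obeys, she receives independent uniform labels, whether or not she is on track. Given $W$, her payoffs in the first $m$ rounds of a later frame $i$ are independent bits. Their mean is $\psi(W_i+\Delta)$ if she is on track, and $\psi(W_i)$ if not. Hence there is a single function $\Psi$, with values in $[0,1]$, such that under the conditioning
\[
\Pr(A_s)=q\,\E\,\Psi\big((W_i+\Delta)_{i>s}\big),\qquad
\Pr(C_s)=(1-q)\,\E\,\Psi\big((W_i)_{i>s}\big).
\]
Adding $\Delta$ to every $W_i$ with $i>s$ amounts to adding $\Delta$ to the at most $B$ steps $\xi_i$ with $\pa(i)\le s<i$. This changes their density by a factor of at most $e^{B\Delta/b}=e^{m/8}$. For $m\ge5$ we have $qe^{m/8}/(1-q)\le\frac14$, which proves \eqref{eq:track}.

\paragraph{The regret.}
By \eqref{eq:cheb} and \eqref{eq:track}, with probability at least $\frac12$ the player is off track in frame $j$ and $|W_j|\le\frac1{12}$. In that case each of the first $m$ rounds of the frame has expected regret $p_j^+-p_j=\Delta$. No round has negative regret. So the total is at least $Fm\Delta/2=\Omega(\tau m/B^{3/2})$.
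\end{proof}

\subsection{Lower Bound for Stateful Policies}

The player knows the initial states of the policies, so the start state of an episode has to be hidden from her. We put it behind a password that one of the policies knows.

\begin{lemma}\label{lem:lift}
Let $n=2$ and $\tau=\min\{\ceil H+1,\floor{T/2}\}$. If there is a $\gamma$-hard episode of length $\tau$, then $R_T\ge\gamma T/8$.
\end{lemma}

\begin{proof}
Divide time into $P=\floor{T/(2\tau)}\ge T/(4\tau)$ periods of length $2\tau$. Leftover rounds pay nothing. Let $Q=\min\{k,2^\tau\}$ and $G=\floor{\log_Qk}\ge1$. We first check that
\[
P\le G\floor{Q/2}.
\]
If $\tau=\floor{T/2}$ then $P=1$ and this is clear. Otherwise $\tau\ge H+1$. If $Q=k$, then $P\le T/(2H)\le k/2$. If $Q=2^\tau$, then $G\ge(\log k)/(2\tau)$ and $Q/2\ge2^H\ge T/\log k$, so $GQ/2\ge P$. We can therefore split the periods into $G$ groups of at most $Q/2$ periods each.

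\paragraph{Reference policies.}
Fix $Q$ distinct strings in $\{0,1\}^\tau$, called \emph{passwords}. There is one policy for each assignment of a password to each group, which makes $Q^G\le k$ policies. In the first half of a period, the policy plays the password of the period's group and adds up the messages it receives, which lie in $\mathbb Z_{S'}$. In the second half it runs the machine of the hard episode, using this sum as the start state. (We identify the machine's states with $\mathbb Z_{S'}$, adding dummy states if needed.) Each policy is itself a machine with $S'$ states.

\paragraph{Reward functions.}
Choose a policy $\pi^*$ uniformly at random. The second half of each period is an independent copy of the hard episode. In the first half all payoffs are $0$. The messages there are uniform, subject to those along the password of $\pi^*$ adding up to the start state of the episode. Thus $\pi^*$ gets the maximum payoff in every round.

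\paragraph{The regret.}
Fix a group with $P'$ periods, and let $Y\ge0$ be the player's regret against $\pi^*$ in these periods. It is a function of the episodes and of her view. Let $\mathcal E$ be the event that she never plays the group's password in the first half of one of these periods.

Consider also a \emph{blind} experiment, in which the first-half messages of this group are uniform and independent of everything else. Given the passwords and the episodes, any sequence of $\tau$ messages that leads the player to a string other than the password has probability $(S')^{-\tau}$ in both experiments. Hence $\E[Y\mathbf 1_{\mathcal E}]$ is the same in both.

In the blind experiment, the group's password is independent of the episodes and of her view. She tries at most $Q/2$ strings, so $\mathcal E$ has conditional probability at least $\frac12$. Moreover, each episode of the group is independent of all that she saw before it. Therefore
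\[
\E\,Y\ \ge\ \E_{\rm blind}[Y\mathbf 1_{\mathcal E}]\ \ge\ \tfrac12\,\E_{\rm blind}\,Y\ \ge\ \tfrac12\gamma\tau P' .
\]
Summing over the groups gives expected regret at least $\frac12\gamma\tau P\ge\gamma T/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $n=2$ and $\tau$ as in Lemma~\ref{lem:lift}, so that $\tau\le2H$. Part (i) follows from Lemmas~\ref{lem:short} and~\ref{lem:lift}. For part (ii), $H\ge S>16$, so $H$ equals one of the last two terms in \eqref{eq:H}, and in either case $H\le T/2$. Hence $\tau\ge\floor H\ge S$, and the claim follows from Lemmas~\ref{lem:long} and~\ref{lem:lift}.
\end{proof}

\end{document}
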